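# When Do Quantile Efficiency Scores Preserve the Farrell Ranking?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The α-quantile efficiency scores of Daouia and Simar (2004) are used as robust substitutes for Farrell scores. We ask when the two rank production units in the same order, in the population and among units that use the same inputs to produce $q\ge2$ outputs. First, we compute the smallest distortion over all levels α that the distribution of outputs can achieve on a given output set. Its logarithm is the distance from the log distance function to the class of random utility surplus functions. For convex output sets this unavoidable distortion is at most a factor $\sqrt q$. When $q$ is a square, there is a polytope on which the worst distortion over any band of levels of length $\Delta$ is at least $\frac12\sqrt q\,\Delta^{1/\sqrt q}$, for every distribution. Second, suppose that in the reference population the outputs have full support, the frontier has probability zero, and efficiency is independent of the output mix. Then the ranking is preserved for all α close to one if and only if the frontier has constant elasticity of transformation and the corresponding output shares are uniform on the simplex. This needs neither smoothness nor convexity.

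**Key words:** Efficiency; Partial frontiers; Conditional quantiles; Output mix; Stable tail dependence functions.

**JEL Classification:** C14, C46, D24.

## 1 Introduction and Basic Concepts

Since Debreu (1951) and Farrell (1957), the efficiency of a production unit has been measured by its radial distance to the boundary of the technology. Let $\Psi\subset\mathbb R_+^{p+q}$ be a free disposal set of feasible inputs and outputs. The output oriented Farrell score is
$$\lambda(x,y)=\sup\{\lambda\mid(x,\lambda y)\in\Psi\}.\tag{1.1}$$
Its envelopment estimators converge slowly and react strongly to outliers. This led Cazals, Florens and Simar (2002) to partial frontiers, and Aragon, Daouia and Thomas-Agnan (2005) to quantile frontiers for a single output. Daouia and Simar (2004) treated several outputs by defining
$$\lambda_\alpha(x,y)=\sup\{\lambda\mid S_{Y|X}(\lambda y|x)>1-\alpha\},\qquad S_{Y|X}(y|x)=\mathrm{Prob}(Y\ge y\mid X\le x).\tag{1.2}$$
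They showed that $\lambda_\alpha$ increases to $\lambda$ as $\alpha\to1$, and that under a differentiability condition it can be estimated robustly at the rate $\sqrt n$.

Efficiency scores often serve to rank units. With one output, (1.1) and (1.2) automatically agree on the order of units that use the same inputs. With several outputs they may disagree, because $\lambda_\alpha$ also depends on how many competitors have a similar output mix. A larger sample does not remove such a disagreement. We therefore ask which technologies and populations make the two rankings agree, and how far apart the scores must otherwise be.

This question does not seem to have been studied. Dai, Kuosmanen and Zhou (2022) examine a different property, the share of observations below a single-output partial frontier. Zhao, Kerstens and Ren (2026) test the convexity of a technology with partial frontiers, a use for which the relation between the two shapes matters. In convex geometry, an analogous question is the homothety problem for floating bodies (Schütt and Werner, 1994).

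The closest results concern survival functions of the form $\psi(\ell(y))$ with $\ell$ homogeneous. Joe and Ma (2000) introduced this class and derived a representation of Pickands type. Charpentier, Fougères, Genest and Nešlehová (2014) construct such functions from stable tail dependence functions; see Herrmann, Hofert, Mailhot and Sadr (2026) for recent developments. When $\ell$ is the $\ell_1$ norm, McNeil and Nešlehová (2009) show that the radial and angular parts of the vector are independent. Mai and Wang (2021) give the explicit decomposition for $\ell_p$ norms.

We go beyond these results in two directions. Theorems 3.1 and 3.2 treat arbitrary shapes, for which exact agreement may be impossible, and quantify the best approximation. Theorem 4.1 is a converse to the decomposition theorems. For laws with full support and no mass on the frontier, independence of radius and angle forces a weighted $\ell_a$ shape, $0<a<\infty$, even if the form $\psi(\ell(y))$ is assumed only near the frontier.

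Section 2 formulates the problem. Section 3 studies the restrictions due to the technology, and Section 4 those due to independent inefficiency. Section 5 compares units with different inputs, Section 6 gives an illustration and Section 7 concludes. The input orientation is treated in the Appendix.

## 2 Probabilistic Formulation

Inequalities, powers and logarithms of vectors are taken componentwise. We write $e_j$ for the unit vectors, $\mathbf 1_A=\sum_{j\in A}e_j$, $\mathbf 1=(1,\dots,1)$ and $|y|=\max_j|y_j|$. A *gauge* is a continuous nondecreasing function on $\mathbb R^q_+$ that is homogeneous of degree one and positive off the origin.

Let $q\ge2$. Until Section 5 we fix $x$ with $\mathrm{Prob}(X\le x)>0$ and drop it from the notation. We assume that the output distance function $\ell(y)=1/\lambda(x,y)$ is a gauge. The output set is $K=\{\ell\le1\}$ and its frontier is $\partial K=\{\ell=1\}$.

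Now $Y$ denotes the output of a unit drawn from the reference population $\{X\le x\}$, and $S(y)=\mathrm{Prob}(Y\ge y)$. We assume that its law belongs to $\mathcal P(K)$, the set of laws on $K\cap(0,\infty)^q$ with $S(y)>0$ whenever $\ell(y)<1$. The last condition says that $\lambda_1=\lambda$.

**Definition 2.1.** *The law of $Y$ is faithful at the level $\alpha\in(0,1)$ if $\lambda(y)<\lambda(y')$ implies $\lambda_\alpha(y)\le\lambda_\alpha(y')$ for all nonzero $y,y'\in K$. Its distortion at this level is*
$$D_\alpha=\sup_{y,y'\ne0}\frac{r_\alpha(y)}{r_\alpha(y')},\qquad\text{where } r_\alpha(y)=\frac{\lambda_\alpha(y)}{\lambda(y)}.$$

Since $Y$ is strictly positive, $\lambda_\alpha(y+\varepsilon\mathbf 1)\to\lambda_\alpha(y)$ as $\varepsilon\downarrow0$. The supremum may therefore be restricted to strictly positive vectors.

**Proposition 2.1.** *(i) The law is faithful at the level $\alpha$ if and only if $D_\alpha=1$. If $1<D<D_\alpha$, some unit with Farrell score $D$ has a better α-score than some efficient unit.*

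*(ii) The ratio $r_\alpha(y)$ is the left-continuous α-quantile of*
$$V_y=\ell(y)\min_{j:\,y_j>0}Y_j/y_j\in(0,1].$$
*Hence the law is faithful at all levels if and only if $S(y)$ is a function of $\ell(y)$.*

**Proof:** If $D_\alpha=1$ the two scores are proportional. Otherwise choose $w,w'\in\partial K$ with $r_\alpha(w)>Dr_\alpha(w')$. Then $\lambda(w'/D)=D$, while $\lambda_\alpha(w'/D)=Dr_\alpha(w')<\lambda_\alpha(w)$. Part (ii) follows from $S(ty)=\mathrm{Prob}(V_y\ge t\ell(y))$. □

For $h\ge0$ and a nonempty $J\subseteq\{1,\dots,q\}$, put $h_I=\sum_{j\in I}h_je_j$ and
$$\nabla_Jg(u;h)=\sum_{I\subseteq J}(-1)^{|I|}g(u+h_I).$$
The function $g$ is *alternating* if all these differences are nonpositive. For smooth $g$ this means $(-1)^{|J|-1}\partial_Jg\ge0$, where $\partial_J=\prod_{j\in J}\partial_j$. The property is preserved by mixtures, limits and increasing changes of each coordinate. It is local, because $\nabla_J$ is additive when a box is subdivided.

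Since $\nabla_JS$ is the probability of a box, $1-S$ is alternating. Applying this to point masses and integrating shows that $y\mapsto\log\max_jZ_jy_j$ is alternating on nonzero vectors, for every strictly positive $Z$.

We use three published results.

* **(F1)** A gauge $N$ is alternating if and only if $N(v)=E\max_jZ_jv_j$ for some integrable random vector $Z\ge0$ (Ressel, 2013). Up to the scale of the coordinates, these gauges are the stable tail dependence functions.
* **(F2)** For such a gauge, $(1-N)_+^q$ is a survival function on $\mathbb R^q_+$ (Charpentier et al., 2014, with the $q$-monotone generator $(1-t)_+^q$).
* **(F3)** For nonzero finite signed measures on $[0,\infty)$, $\inf\operatorname{supp}(\mu*\nu)=\inf\operatorname{supp}\mu+\inf\operatorname{supp}\nu$ (the convolution theorem of Titchmarsh, 1926).

## 3 The Distortion Imposed by the Technology

We begin with exact agreement. The following criterion is a representation of the kind obtained by Joe and Ma (2000), and no priority is claimed for it. We prove it because we need it without any condition on the margins.

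**Proposition 3.1.** *Some law in $\mathcal P(K)$ is faithful at all levels if and only if $\ell^a$ is alternating for some $a>0$. Equivalently, $\ell(y)^a=E\max_j(Z_jy_j)^a$ for some $a>0$ and some random vector $Z\ge0$.*

**Proof:** The two conditions on $\ell$ are equivalent by (F1), applied to $N(v)=\ell(v^{1/a})^a$. If they hold, (F2) provides the faithful law $S=(1-\ell^a)_+^q$.

Conversely, suppose that all the $V_y$ have the law of one variable $V$. Put $L(u)=\log\ell(e^u)$, so that $L(u+t\mathbf 1)=L(u)+t$ and $1-S(e^u)=\mathrm{Prob}(\log V<L(u))$. Let $f_0$ be the distribution function of $\log V$ plus an independent standard normal variable. Each function $f_0(L+s)$, $s\in\mathbb R$, is a mixture of translates of $1-S(e^u)$, so it is alternating.

Let $\gamma=(f_0',\dots,f_0^{(q)})$, so that $\int\gamma=e_1$. We claim that $e_1$ is interior to the convex cone generated by the vectors $\gamma(s)$. Otherwise some $b\ne0$ satisfies $b\cdot\gamma(s)\ge0\ge b\cdot e_1$ for all $s$, and integration gives $b\cdot\gamma\equiv0$. This is impossible, because the Fourier transform of $b\cdot\gamma$ is a nonzero polynomial times a characteristic function.

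For small $a>0$ we therefore have a finite expansion $(1,2a,\dots,(2a)^{q-1})=\sum_ic_i\gamma(s_i)$ with $c_i>0$. Define
$$f(t)=1+2a\sum_ic_i\{f_0(t+s_i)-f_0(s_i)\}.$$
Then $f\circ L$ is alternating, and $f$ agrees with $e^{2at}$ to order $q$ at $0$. So $H=\exp(af^{-1})$ agrees with the square root to order $q$ at $1$. In particular $(-1)^{k-1}H^{(k)}>0$ near $1$ for $1\le k\le q$.

We finish with a composition argument in the manner of Morillas (2005). If $g$ is smooth and alternating with values near $1$, then
$$\partial_J(H\circ g)=\sum_\pi H^{(|\pi|)}(g)\prod_{B\in\pi}\partial_Bg,$$
where $\pi$ runs over the partitions of $J$, and every term has the sign $(-1)^{|J|-1}$. Apply this to mollifications of $f\circ L$ and pass to the limit. It follows that $e^{aL}$ is alternating near each point of $\{L=0\}$. By translation along $\mathbf 1$ it is alternating near every point, hence everywhere. □

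We now turn to arbitrary technologies. Let $\mathcal G$ be the class of functions
$$G(y)=E\log\max_jZ_jy_j,\qquad Z_j>0,\quad E|\log Z_j|<\infty.$$
As functions of $\log y$, these are the surplus functions of additive random utility models (McFadden, 1981). Writing $\operatorname{osc}$ for the supremum minus the infimum over $y\ne0$, define
$$\delta(K)=\inf_{G\in\mathcal G}\operatorname{osc}(\log\ell-G).$$

**Theorem 3.1.** *For every gauge $\ell$,*
$$\inf_{\mathcal P(K)}\ \sup_{0<\alpha<1}\log D_\alpha\;=\;\inf_{\mathcal P(K)}\int_0^1\log D_\alpha\,d\alpha\;=\;\delta(K).$$
*Both infima are unchanged if the support of $Y$ is required to be all of $K$.*

The lower bound rests on a logarithmic average. Such averages play a related role for norm dependent characteristic functions (Koldobsky, 2011).

**Proof:** *Lower bound.* Take a law for which the integral is finite, and put $Z_j=(\min_kY_k)/Y_j\in(0,1]$. For strictly positive $y$,
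$$\log\max_jZ_jy_j=\log\ell(y)-\log\ell(\mathbf 1)+\log V_{\mathbf 1}-\log V_y,$$
and this variable is bounded. When two random variables have a bounded difference, its mean is the integral of the difference of their quantile functions, as truncation and dominated convergence show. Thus $G(y)=E\log\max_jZ_jy_j$ satisfies
$$G(y)-\log\ell(y)=-\log\ell(\mathbf 1)+\int_0^1\log\frac{r_\alpha(\mathbf 1)}{r_\alpha(y)}\,d\alpha.$$
In particular $G(y)$ stays bounded as $y\downarrow e_j$, so $E\log Z_j>-\infty$ and $G\in\mathcal G$. Subtracting the identities for two vectors gives $\delta(K)\le\int_0^1\log D_\alpha\,d\alpha$.

*Upper bound.* Write $\delta=\delta(K)$, fix $\varepsilon>0$, and choose $G\in\mathcal G$ with $\operatorname{osc}(\log\ell-G)<\delta+\varepsilon$. Changing $G$ by a constant, we may assume $|Z|=1$. Let $\ell_0(y)=\{E\max_j(Z_jy_j)^a\}^{1/a}$ and $\eta=\min_j\log Z_j$.

For $|y|=1$, the variable $\log\max_jZ_jy_j$ lies in $[\eta,0]$. The function $(e^{at}-1)/a-t$ decreases on $t\le0$. Jensen's inequality and $\log s\le s-1$ therefore give
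$$0\le\log\ell_0-G\le E\{(e^{a\eta}-1)/a-\eta\}\longrightarrow0\qquad(a\downarrow0).$$
So we can fix $a\le1$ and multiply $\ell_0$ by a constant to obtain $\ell\le\ell_0\le e^{\delta+\varepsilon}\ell$. By (F1) and (F2), $S_0=(1-\ell_0^a)_+^q$ is a survival function.

To fill the rest of $K$ we add layers of rapidly decreasing mass. Put $\ell_k=\max(\ell,e^{-k\varepsilon}\ell_0)$ for $1\le k\le n$, with $n\ge1$ so large that $\ell_n=\ell$. Let $S_k$ be the survival function of the uniform law on $\{\ell_k\le1\}$. There are constants $\mu,C>0$ such that, for $0\le k\le n$,
$$S_k\ge\mu\ \text{ on }\{\ell_k\le e^{-\varepsilon}\},\qquad 1-S_k\le C(1-S_0).$$
The first bound follows by compactness. The second holds because the uniform laws have bounded marginal densities, while $1-S_0\ge\min(1,\ell_0)$.

Choose $\tau>0$ with $\tau<(1-\tau)\mu$. Set $\tau_k=\tau^k$ for $0\le k\le n$ and $\tau_{n+1}=0$, and take
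$$S=\sum_{k=0}^n(\tau_k-\tau_{k+1})S_k.$$
This law has support $K$.

Suppose first that $\tau_{k+1}\le1-\alpha<\tau_k$ with $k\ge1$. Where $\ell_k>1$ we have $S\le\tau_{k+1}$. Where $\ell_k\le e^{-2\varepsilon}$ we have $\ell_{k-1}\le e^{-\varepsilon}$, and so $S\ge(\tau_{k-1}-\tau_k)\mu>\tau_k$. Hence $e^{-2\varepsilon}\le\ell_k\lambda_\alpha\le1$, which gives $\log D_\alpha\le\delta+3\varepsilon$.

Suppose next that $\alpha\le1-\tau$. Let $c(\beta)=\{1-(1-\beta)^{1/q}\}^{1/a}$. From $(1-\tau)(1-S_0)\le1-S\le(1+C\tau)(1-S_0)$ we get
$$c\Big(\frac{\alpha}{1+C\tau}\Big)\le\ell_0\lambda_\alpha\le c\Big(\frac{\alpha}{1-\tau}\Big).$$
The function $\log c(e^t)$ is uniformly continuous on $(-\infty,0]$, because $\log c(e^t)-t/a$ has a finite limit at $-\infty$. For small $\tau$, the ratio of the two bounds is thus at most $e^\varepsilon$ for all these $\alpha$. Then $\log D_\alpha\le\delta+2\varepsilon$, and the proof is complete. □

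Convexity limits the distortion but does not remove it. Part (iii) below also shows that the distortion cannot be confined to the low levels, which are seldom used.

**Theorem 3.2.** *(i) If $K$ is convex, then $e^{\delta(K)}\le\sqrt q$. If in addition $q=2$, some law in $\mathcal P(K)$ is faithful at all levels.*

*(ii) If $q=3$ and $\ell(y)=\max(y_1+y_2,\,y_3)$, then $e^{\delta(K)}\ge2^{1/3}$.*

*(iii) Let $q=m^2$, split the outputs into blocks $B_1,\dots,B_m$ of size $m$, and let $\ell(y)=\max_b\sum_{j\in B_b}y_j$. For every law in $\mathcal P(K)$ and all $0<\alpha_1<\alpha_2<1$,*
$$\sup_{\alpha_1\le\alpha\le\alpha_2}D_\alpha\;\ge\;\frac{\sqrt q}{2}\,(\alpha_2-\alpha_1)^{1/\sqrt q}.$$
*In particular $e^{\delta(K)}\ge\sqrt q/2$.*

The gauge in (iii) is borrowed from the approximation theory of submodular functions (see Badanidiyuru et al., 2012).

**Proof:** (i) Reflect $K$ in the coordinate hyperplanes. The maximal ellipsoid of the resulting convex body is unique, so it is parallel to the axes. By John (1948), there are $c_j>0$ such that $\ell(y)/(\sum_jc_jy_j^2)^{1/2}$ varies by a factor of at most $\sqrt q$. The logarithm of the denominator belongs to $\mathcal G$ up to a constant: take $Z_j=(c_j/E_j)^{1/2}$ with independent standard exponential $E_j$.

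If $q=2$, the right derivative $\partial_1\ell$ is homogeneous of degree zero and nondecreasing in $y_1$. It is therefore nonincreasing in $y_2$. So $\ell$ is alternating, and Proposition 3.1 applies.

(ii) Consider the third order difference at $u=(0,0,1)$ with $h=\mathbf 1$. It equals $\log2$ for $\log\ell$, and it is nonpositive for every $G\in\mathcal G$. So it is at least $\log2$ for $\log\ell-G$. The terms at $(0,0,1)$ and $(0,0,2)$ cancel by homogeneity. The other six terms sum to at most $3\operatorname{osc}(\log\ell-G)$.

(iii) Suppose the bound fails. Choose $D$ larger than the supremum, with $\rho=(2D/m)^m<\alpha_2-\alpha_1$. A transversal $T$ contains one index from each block, so $\ell(\mathbf 1_T)=1$. Define
$$f(t)=\min_TS(t\mathbf 1_T),\qquad t_0=\sup\{t\mid f(t)>1-\alpha_1\}\in(0,1].$$
Let $h(t)=1$ for $t\le t_0$, and $h(t)=(f(t)-1+\alpha_2)_+$ for $t>t_0$. We claim that
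$$S(y)\le1-\alpha_2+h(\ell(y)/D).\tag{3.1}$$
This is trivial if $t=\ell(y)/D\le t_0$. Otherwise the right side equals $1-\alpha$ for some $\alpha\in[\alpha_1,\alpha_2]$, and $f(t)\le1-\alpha$. Then $r_\alpha(\mathbf 1_T)\le t$ for some $T$, so $r_\alpha(y)<Dt=\ell(y)$. Thus $\lambda_\alpha(y)<1$, which gives (3.1).

Let $P_b$ be the proportion of indices $j\in B_b$ with $Y_j\ge t$. Let $A$ be the set of indices obtained in $m$ uniform draws with replacement from one uniformly chosen block, and let $n_A=\ell(\mathbf 1_A)$ be its size. Averaging over transversals and using the inequality of arithmetic and geometric means,
$$f(t)\le E\prod_bP_b\le\frac1m\sum_bEP_b^m=E\,S(t\mathbf 1_A).$$
Moreover $\mathrm{Prob}(n_A=k)\le\binom mk(k/m)^m$, so $E(D/n_A)^m\le\rho$.

Let $M=\sup_{t>0}(t/t_0)^mh(t)$, which is finite because $h(t)=0$ for $t>1$. With (3.1) we obtain
$$f(t)-1+\alpha_2\le E\,h(tn_A/D)\le M\rho\,(t_0/t)^m.$$
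Using this for $t>t_0$ gives $M\le\max(1,M\rho)$, hence $M\le1$. Letting $t\uparrow t_0$ then gives $\alpha_2-\alpha_1\le\rho$, a contradiction. The last assertion follows from Theorem 3.1. □

## 4 Inefficiency Independent of the Output Mix

The laws constructed above allow efficiency to depend on the output mix. Simulation designs commonly exclude such dependence. Write
$$Y=\xi W,\qquad\xi=\ell(Y),\qquad W=Y/\ell(Y)\in\partial K,$$
so that $\xi$ is the efficiency and $W$ describes the mix.

**Theorem 4.1.** *Assume that $Y$ has support $K$, that $\xi<1$ almost surely, and that $\xi$ and $W$ are independent. The following are equivalent.*

*(a) The law is faithful at every level in some interval $(\alpha_0,1)$.*

*(b) The law is faithful at all levels.*

*(c) There are $a,b_1,\dots,b_q>0$ such that*
$$\ell(y)=\Big\{\sum_j(y_j/b_j)^a\Big\}^{1/a},$$
*and the vector of shares $\big((W_j/b_j)^a\big)_{j\le q}$ is uniform on the unit simplex.*

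These are the frontiers with constant elasticity of transformation (CET) of Powell and Gruen (1968), including the linear case $a=1$ and the nonconvex cases $a<1$. The first two assumptions exclude degenerate examples. If $K$ is a box, a mix concentrated at its corner is faithful at all levels, and any law with an atom at the corner is faithful near $\alpha=1$.

**Proof:** For strictly positive $w\in\partial K$, put $T_w=\min_jW_j/w_j\in(0,1]$, so that $V_w=\xi T_w$. The uniform law on the simplex has survival function $(1-\sum_jv_j)_+^{q-1}$. Under (c) we thus have $\mathrm{Prob}(T_w\ge t)=(1-t^a)^{q-1}$ for all $w$, and (b) follows. Clearly (b) implies (a).

Assume (a), and rescale the outputs so that $\ell(e_j)=1$. Put $L(u)=\log\ell(e^u)$ and $\bar S(u)=\mathrm{Prob}(\log W\ge u)$. For $h\ge0$ we have $0\le L(u+h)-L(u)\le|h|$. We write $\nabla$ for $\nabla_{\{1,\dots,q\}}$.

*Step 1: removing the inefficiency.* Fix $\alpha_1\in(\alpha_0,1)$. Since $V_w<1$ almost surely, the common value of $r_{\alpha_1}(w)$ is $e^{-\varepsilon}$ for some $\varepsilon>0$. The quantiles above the level $\alpha_1$ do not depend on $w$, so the laws of $-\log V_w$ agree on $[0,\varepsilon)$. The support of $-\log\xi$ contains $0$. By (F3), the laws of $-\log T_w$ also agree on $[0,\varepsilon)$. Hence there is a nonincreasing function $\phi$ such that
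$$\bar S(u)=\phi(L(u))\qquad\text{whenever }L(u)>-\varepsilon.\tag{4.1}$$

*Step 2: $L$ is strictly increasing in each coordinate.* Let $-\varepsilon<L(u)<0$ and $s>0$. The open connected set $\{v\mid v_j>u_j\text{ for all }j,\ v_1<u_1+s\}$ contains points with $L<0$ and points with $L>0$. It therefore meets $\{L=0\}$, which is the support of $\log W$. So $\bar S(u+se_1)<\bar S(u)$, and (4.1) gives $L(u+se_1)>L(u)$. Translation along $\mathbf 1$ extends this to all $u$. The other coordinates are treated in the same way. We also see that $\phi$ is not constant on $(-\varepsilon,0)$.

*Step 3: $\phi$ is an exponential polynomial.* For $u\in\mathbb R^q$ and $h\in(0,\varepsilon/2)^q$, let $\sigma_{u,h}$ be the sum over $I\subseteq\{1,\dots,q\}$ of the masses $(-1)^{|I|}$ placed at $L(u+h_I)-L(u)$. A box contained in $\{L<0\}$ carries no mass of $\log W$. Translating the box $[u,u+h]$ along $\mathbf 1$, we obtain
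$$\int\phi(t+s)\,\sigma_{u,h}(ds)=0\qquad(-\varepsilon<t<-|h|).\tag{4.2}$$

Fix $u$ and write $\sigma_r=\sigma_{u,r\mathbf 1}$. This measure lives on at most $n=2^q$ points of $[0,r]$, and by Step 2 it has mass one at $0$. By the Vandermonde determinant, its moments $m_k(r)$, $0\le k<n$, are not all zero. Let $M_r=\max_{k<n}|m_k(r)|$. Along some sequence $r\to0$, the ratios $m_k(r)/(k!M_r)$ converge to numbers $\beta_k$ that are not all zero.

A smooth function $g$ has the same $\sigma_r$-integral as its Hermite interpolation polynomial at these $n$ points, counted with multiplicity. The coefficients of that polynomial converge to the Taylor coefficients of $g$ at $0$. Hence
$$M_r^{-1}\int g\,d\sigma_r\longrightarrow\sum_{k<n}\beta_kg^{(k)}(0).$$
Apply this to $g(s)=\int\phi(t+s)\zeta(t)\,dt$, where $\zeta$ is a test function on $(-\varepsilon,0)$. By (4.2), $\sum_k\beta_k\phi^{(k)}=0$ in the sense of distributions. So $\phi$ coincides on $(-\varepsilon,0)$ with a finite linear combination $\Phi$ of functions $t^ke^{zt}$, $z\in\mathbb C$. The equality holds at every point because $\phi$ is monotone.

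*Step 4: extension to all levels.* By analyticity, $\Phi$ satisfies (4.2) for all real $t$. Let $R=\bar S-\Phi\circ L$ on $\{L<0\}$, and $R=0$ elsewhere. Then $R$ vanishes on $\{L>-\varepsilon\}$.

A box with sides less than $\varepsilon/2$ lies in $\{L>-\varepsilon\}$ or in $\{L<0\}$, and in either case $\nabla R=0$ on it. By additivity, $\nabla R=0$ on every box. Given $u$, choose $h$ so large that $L>0$ at all vertices of $[u,u+h]$ other than $u$. This gives $R(u)=0$. Thus all the $T_w$ have the law of one variable $T$, with $\mathrm{Prob}(T\ge e^t)=\Phi(t)$ for $t<0$.

*Step 5: the exponent $a$.* The exponential polynomial $1-\Phi$ is nonzero and tends to $0$ at $-\infty$. Its exponents therefore have positive real parts. Let $a$ be the smallest of these real parts. For $0<z<a$,
$$M(z)=ET^{-z}=1+z\int_{-\infty}^0e^{-zt}\{1-\Phi(t)\}\,dt<\infty.$$
On $\{\operatorname{Re}z<a\}$ the integral is a rational function, with a pole on the line $\operatorname{Re}z=a$. Its modulus is at most its value at $\operatorname{Re}z$, since $1-\Phi\ge0$ on $(-\infty,0)$. Hence $M(z)\to\infty$ as $z\uparrow a$. Step 4 also gives
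$$E\max_j(y_j/W_j)^z=M(z)\,\ell(y)^z\qquad(0<z<a).\tag{4.3}$$

*Step 6: a packing bound.* Fix $z\in(a/2,a)$, and let $U=W^z$ and $N(v)=\ell(v^{1/z})^z$. By (4.3), $N$ is convex. Since $N(e_j)=1$, we have $|v|\le N(v)$ and $|N(v)-N(v')|\le\sum_j|v_j-v'_j|$. Also $N(U)=1$, and with $\kappa(r)=\Phi(z^{-1}\log(1-r))$,
$$\mathrm{Prob}(U\ge v)=\kappa(1-N(v))\qquad(0<N(v)<1).$$
This extends to vectors $v$ with zero coordinates because $U$ is strictly positive.

Let $Q=[1/(4q),1]^q$. By Step 2 and compactness, the slopes $\{N(v)-N(v-v_je_j/2)\}/(v_j/2)$ exceed some $c>0$ on $Q$. Convexity and monotonicity then give $N(v+h)\ge N(v)+c|h|$ for $v\in Q$ and $h\ge0$. So if $v\in Q$ and $N(v)=1-r$, the event $\{U\ge v\}$ implies $|U-v|\le r/c$.

For $r\le1/2$, the Lipschitz map $v\mapsto v/\sum_jv_j$ sends $Q\cap\{N=1-r\}$ onto a set containing all points of the simplex with coordinates at least $1/(2q)$. Hence $Q\cap\{N=1-r\}$ contains at least $c'r^{-(q-1)}$ points at mutual distances greater than $2r/c$, with $c'>0$ independent of $r$. The corresponding events are disjoint, so
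$$\kappa(r)=O(r^{q-1})\qquad(r\downarrow0).\tag{4.4}$$

*Step 7: two outputs are rarely small together.* Let $r<1/(2q)$. Cover the possible values of $U$ with $U_1<r$ and $U_2<r$ by cubes $v+[0,r)^q$, where $v\in r\{0,1,2,\dots\}^q$ and $v_1=v_2=0$. Only corners with $1-qr\le N(v)\le1$ are needed, and each such cube has probability at most $\kappa(qr)$. If $q=2$ there is no such corner.

If $q\ge3$, let $d=(0,0,1,\dots,1)$. These corners lie in $[0,1]^q$, so $v+rd\ge(1+r)v$ and $N(v+rd)\ge N(v)+r/2$. A line parallel to $d$ therefore contains at most $2q+1$ of them. They lie on $O(r^{-(q-3)})$ such lines. By (4.4),
$$\mathrm{Prob}(U_1<r,\,U_2<r)=O(r^2).$$
The same holds for every pair of coordinates. Since $2z>a$, it follows that
$$E\{\max(W_i,W_j)\}^{-a}<\infty\qquad(i\ne j).\tag{4.5}$$

*Step 8: conclusion.* We use the classical passage from pairwise to joint independence of extremes. For nonnegative numbers, $0\le\sum_jt_j-\max_jt_j\le\sum_{i<j}\min(t_i,t_j)$. With (4.3) this gives, for $0<s<a$,
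$$0\le M(s)\Big\{\sum_jy_j^s-\ell(y)^s\Big\}\le|y|^s\sum_{i<j}E\{\max(W_i,W_j)\}^{-s}.$$
As $s\uparrow a$, the right side stays bounded by (4.5), while $M(s)\to\infty$. Hence $\ell(y)^a=\sum_jy_j^a$.

Finally, let $\psi(t)=\Phi(a^{-1}\log t)$. Below the simplex, $W^a$ has survival function $\psi(\sum_jv_j)$ and has no mass. So $\psi^{(q)}=0$, and $\psi$ is a polynomial of degree at most $q-1$. By (4.4) it vanishes to order at least $q-1$ at $1$, and $\psi(0+)=1$. Therefore $\psi(t)=(1-t)^{q-1}$, and $W^a$ is uniform on the simplex. □

## 5 Introducing the Inputs

We now compare units with different inputs in the separable model
$$\Psi=\{(x,y)\mid\ell_*(y)\le g(x)\},\qquad Y=g(X)\,\xi_*W.\tag{5.1}$$
Here $\ell_*$ is a gauge, and $X$, $\xi_*$ and $W$ are independent. The input $X$ has a density that is positive on a bounded open box $B$ and zero elsewhere. The function $g$ is continuous, nondecreasing and positive on $B$. The efficiency $\xi_*\in(0,1)$ has support $[0,1]$, and the strictly positive vector $W$ has support $\{\ell_*=1\}$.

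**Proposition 5.1.** *In model (5.1), the ratio $\lambda_\alpha(x,y)/\lambda(x,y)$ is constant in $x\in B$ and $y\ne0$, for every $\alpha$ in some interval $(\alpha_0,1)$, if and only if both of the following hold.*

1. *The pair $(\ell_*,W)$ satisfies condition (c) of Theorem 4.1.*
2. *For all $t$ in some interval $(t_0,1]$, $\mathrm{Prob}(g(X)\le tg(x)\mid X\le x)$ does not depend on $x\in B$.*

*If $p=1$ and $g$ is strictly increasing, the second condition means that the distribution function $F_X$ is proportional to $g^k$ on $B$, for some $k>0$.*

**Proof:** Let $R_x$ be an independent variable with the law of $g(X)/g(x)$ given $X\le x$. The reference population has efficiency $R_x\xi_*$ and satisfies the assumptions of Theorem 4.1. So the first condition is necessary.

Under that condition, $V_y$ has the law of $R_x\xi_*T$. As in Step 1, the upper quantiles of these products agree if and only if their laws agree near $1$. By (F3), this happens if and only if the laws of the $R_x$ agree near $1$.

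For $p=1$, let $\Gamma$ be the distribution function of $g(X)$. The condition reads $\Gamma(ts)=m(t)\Gamma(s)$ for $s\in g(B)$ and $t\in(t_0,1]$. By continuity $m(t)>0$ near $1$, which forces $\inf g(B)=0$. The continuous function $\log\Gamma(e^u)$ then has small increments that do not depend on $u$, so it is affine. Conversely, if $F_X\propto g^k$, then $R_x$ has distribution function $t^k$. □

Separability cannot be dropped. Take $p=1$, $q=2$ and the distance functions $\ell_x(y)=y_1+\|y\|_2/x$ for $0<x\le1$, none of which is CET. Let $W$ have survival function $(1-\ell_1)_+^2$, and put $X=\|W\|_2/(1-W_1)$, so that $\ell_X(W)=1$. The density
$$x\,\partial_1\partial_2(1-\ell_x)^2=2y_2(y_1+y_2^2)/\|y\|_2^3$$
does not depend on $x$. Hence $\mathrm{Prob}(X\le x,W\ge y)=x(1-\ell_x(y))_+^2$. With $Y=\xi_*W$ and an independent $\xi_*$, the two scores are proportional at every level. Here efficiency and mix are independent given $X=x$, but not in the reference population $\{X\le x\}$.

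## 6 Numerical Illustration

Consider the simulated example of Daouia and Simar (2004, Section 6.1), without the environmental variable. Its frontier is $y_1+y_2=g(x)$. The share of the first output has the density
$$f(w)=\frac1{46.08}\Big\{\frac{25}{\max(w,1-w)^2}-\frac{0.04}{\min(w,1-w)^2}\Big\},\qquad\frac1{26}\le w\le\frac{25}{26}.$$
This mix does not have full support, but its effect can be computed directly.

Fix $x\in(1,2)^2$, and let $\xi=(Y_1+Y_2)/g(x)$ in the reference population. A competitor dominates the output $t\,g(x)(w,1-w)$ when its share lies in an interval around $w$ of length $(1-t/\xi)_+$. When $f(w)>0$, the probability of being dominated is therefore equivalent to $f(w)E(1-t/\xi)_+$ as $t\uparrow1$.

Since $f(0.5)/f(0.1)\approx3.72$, a nearly efficient unit with a balanced mix is dominated about 3.7 times as often as an equally efficient unit with shares $(0.1,0.9)$. The quantile scores thus favour the specialized unit at all levels close to one. With a uniform share, Theorem 4.1 shows that the effect would vanish at every level.

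## 7 Conclusions

With several outputs, a quantile score reflects both the distance to the frontier and the output mix. Theorem 3.1 measures the part of this effect that no population can remove. For convex output sets it can be of order $\sqrt q$, even within a fixed band of high levels. So the number of outputs, which does not affect the $\sqrt n$ rate of the estimator, still affects the quantity estimated.

Under the independence and support assumptions of Theorem 4.1, the Farrell ranking survives at all high levels only for CET frontiers with uniform shares. In that case, and under the differentiability condition of Daouia and Simar (2004, Theorem 4.2), ratios of empirical quantile scores at the same inputs estimate ratios of Farrell scores at the rate $\sqrt n$. We have not classified the nonseparable technologies for which the two scores are proportional across all inputs. The example of Section 5 shows that their output sets need not be CET.

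## Appendix: The Input Orientation

Fix $y$, and assume that $X$ is strictly positive; its support need not be bounded. Let $\theta(x)$ be the Farrell input score, and let
$$\theta_\alpha(x)=\inf\{\theta\mid\mathrm{Prob}(X\le\theta x\mid Y\ge y)>1-\alpha\}.$$
Put $\ell(v)=\theta(1/v)$. Then $\theta_\alpha(x)=1/\lambda_\alpha(1/x)$, where $\lambda_\alpha$ is computed from the law of $1/X$ given $Y\ge y$.

If each input is bounded away from zero on the input requirement set, $\ell$ extends to a gauge. Proposition 3.1 and Theorems 3.1 and 4.1 then apply to $1/X$. The frontiers in Theorem 4.1 become isoquants with constant elasticity of substitution $1/(1+a)<1$.

If some input $j$ is not bounded away from zero, then $D_\alpha=\infty$ for every $\alpha<1$. Indeed, $x_j\theta_\alpha(x)$ is at least a positive quantile of $X_j$, while $x_j$ takes arbitrarily small values on the isoquant. This covers Cobb–Douglas technologies.

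**Proposition A.1.** *Let $p=2$, and let $d=1/\theta$ be twice continuously differentiable with partial derivatives $d_1,d_2,d_{12}>0$. Let $\sigma=d_1d_2/(d\,d_{12})$ be the elasticity of substitution. Some law of the inputs is faithful at all levels if and only if $\sup\sigma<1$.*

**Proof:** The function $\ell^a$ is alternating on the open quadrant if and only if $\partial_1\partial_2d^{-a}\le0$, that is, $\sigma\le1/(1+a)$. If a faithful law exists, its distortion is finite, so $\ell$ is a gauge and Proposition 3.1 gives this bound for some $a>0$.

Conversely, under the bound, $N(v)=\ell(v^{1/a})^a$ is homogeneous with $\partial_1\partial_2N\le0$. By Euler's identity it is convex, hence subadditive. Then $N(e_j+\varepsilon\mathbf 1)\ge N(\mathbf 1+e_j)-N(\mathbf 1)>0$ for every $\varepsilon>0$. So $\ell$ extends to a gauge, and Proposition 3.1 applies. □
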